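# ROTATING THE ORDER: A SHORT, EXPANSION-FREE PROOF THAT HERDING BEATS RESHUFFLING IN STOCHASTIC EXTRAGRADIENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a strongly monotone affine finite sum, constant-step stochastic extragradient (SEG) stalls at a distance from the solution that depends on the order of the components. The main theorem of *Ordering as Control* bounds this distance above for herded orders and below, on every instance, for random reshuffling. We give a short, self-contained proof of both bounds. The main observation is that every point on the limit cycle of an order is the fixed point of a cyclic rotation of that order. Under a uniform order these points therefore share one distribution, and the lower bound follows from triangle inequalities and the second moment of a single prefix sum. All constants are explicit, and the dimension disappears from the lower bound and its step condition.

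## 1 INTRODUCTION

SEG with a fixed order and a constant step converges to a cycle, which it traverses once per epoch. We use this cycle to study the problem

$$F(z^*)=0,\qquad F(z)=\frac1n\sum_{i=1}^nF_i(z),\qquad z\in\mathbb R^d. \tag{1}$$

Theorem 1 of *Ordering as Control* (Anonymous, 2027; OAC below) separates herded from reshuffled orders by a factor $\sqrt n$, up to conditioning, on rotation-dominated instances. Its proof expands an epoch in powers of the step. The lower bound then takes three stages. A three-index covariance identity bounds the variance of the quadratic coefficient. A tail estimate and Doob's inequality control the higher coefficients. A conditional-variance argument passes to stationarity. We show that the expansion and all three stages can be avoided.

**The cycle in place of the expansion.** The proof consists of three operations:

- **Shift it.** Adding a prefix sum to the iterate turns each step into a contraction plus a small error. This gives the upper bound for every order (Section 4.1).
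- **Halve it.** Repeatedly splitting the index set gives an order with small prefix sums, so no discrepancy theorem is imported (Section 4.2).
- **Rotate it.** The cycle of a random order is wide, and all its points have the same law. Its starting point therefore cannot be close to the solution in mean square. This gives the lower bound (Section 4.3).

## 2 RELATED WORK

The theorem is due to OAC, whose proof (Lemmas 2–8 and 11–13 there) is the only earlier one we know. *Reshuffled SEG* has upper bounds by Emmanouilidis et al. (2024) and lower bounds on constructed instances by Chae et al. (2024), following those of Safran & Shamir (2020) for minimization; Emmanouilidis (2027) surveys the area. *Shifting by prefix sums* is the idea of Mishchenko et al. (2020). We use it in the "shadow sequence" form of Liu et al. (2026), adding only a recentering for the extragradient correction. *Herded orders* were analysed for minimization by Lu et al. (2022), using the balancing results of Harvey & Samadi (2014) and Alweiss et al. (2021), which OAC also invokes. Our substitute combines classical vertex rounding (Beck & Fiala, 1981; Bárány & Grinberg, 1981) with recursive bipartition, as in OAC's Appendix F. We claim no novelty for it, and a recent preprint states a bound without the logarithm (OpenAI, 2026). *Limit cycles* of incremental methods are classical (Luo, 1991), as is backward iteration of random contractions (Diaconis & Freedman, 1999). Ying et al. (2019) study the steady state of reshuffled gradient descent, and Nagaraj et al. (2019) use permutation symmetry for upper bounds. The step we believe to be new is deriving an instance-wise lower bound from the rotation invariance of the cycle.

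## 3 SETUP

Translate so that $z^*=0$. In the affine model $F_i(z)=M_iz+b_i$ with $\sum_ib_i=0$, we assume for all $i$ and $v$:

(A1) $\|M_iv\|\le L\|v\|$.

(A2) $\langle M_iv,v\rangle\ge\mu\|v\|^2$, where $\mu>0$.

We take $n\ge2$, since for $n=1$ all plateau terms vanish. As in OAC, put

$$R^2=\frac1n\sum_i\|b_i\|^2,\quad \rho_\infty=\max_i\|b_i\|,\quad C_0=\Big\|\sum_iM_ib_i\Big\|,\quad \bar M=\frac1n\sum_iM_i,$$

and $\sigma_\star=\sigma_{\min}(\bar M)\in[\mu,L]$. For a random vector, $\|Y\|_{L_2}=(\mathbb E\|Y\|^2)^{1/2}$. The notation $\widetilde O,\widetilde\Omega$ suppresses powers of $\log n$ and of $d$.

**Steps.** One SEG step, with both step sizes equal to $\beta$, is

$$T_i(z)=z-\beta F_i\big(z-\beta F_i(z)\big)=z-\beta(A_iz+g_i),$$

where $A_i=M_i(I-\beta M_i)$ and $g_i=b_i-\beta M_ib_i$. Throughout, $\beta$ lies in OAC's range

$$0<\beta\le\min\Big\{\frac1{3nL},\ \frac{2\mu}{9L^2}\Big\}. \tag{2}$$

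**Orders.** An order $\pi$ has prefix sums $P_t=\sum_{s\le t}b_{\pi_s}$, discrepancy $D(\pi)=\max_t\|P_t\|$, and epoch map $T_\pi=T_{\pi_n}\circ\dots\circ T_{\pi_1}$ with linear part $\Phi_\pi$. The iterate after $k$ epochs is $z^k$. Random reshuffling (SEG-RR) draws an independent uniform order for each epoch.

### 3.1 The limit cycle: the object we track

**Lemma 1 (Contraction).** *We have $\|A_i\|\le L$ and $\|I-\beta A_i\|\le1-\beta\mu/2$. Hence every $T_\pi$ contracts by $q=(1-\beta\mu/2)^n$, and $1-q\ge\beta n\mu/4$.*

In particular, $T_\pi$ has a unique fixed point $x_\pi$. The *cycle* of $\pi$ is

$$x_0=x_\pi,\qquad x_t=T_{\pi_t}(x_{t-1})\quad(1\le t\le n),\qquad x_n=x_0. \tag{3}$$

## 4 SEPARATING THE TWO PLATEAUS

**Theorem 1 (Herding against reshuffling).** *Assume the affine model, (A1), (A2) and (2), and take $q$ from Lemma 1.*

*(i) If every epoch uses an order with $D(\pi)\le D$, then for all $K$,*

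$$\|z^K-z^*\|\le q^K\|z^0-z^*\|+\underbrace{\frac{2\beta C_0}{n\mu}}_{\mathcal P_{\rm EG}}+\underbrace{\frac{4\beta LD}{\mu}}_{\mathcal P_{\rm order}}. \tag{4}$$

*(ii) Recursive halving gives an order with $D(\pi)\le2\sqrt d\,\lceil\log_2n\rceil\rho_\infty$. For this order, and any other with $D(\pi)=\widetilde O(\rho_\infty)$, we have $\mathcal P_{\rm order}=\widetilde O(\beta L\rho_\infty/\mu)$. This is $\widetilde O(\beta LR/\mu)$ when $\rho_\infty=\widetilde O(R)$.*

*(iii) Under SEG-RR, $z^k$ converges in law to a bounded random vector $z^\infty$. If $\beta\le\sigma_\star/(2nL^2)$, then*

$$\|z^\infty-z^*\|_{L_2}\ge\frac1{28}\,\beta^2n^{3/2}\sigma_\star R. \tag{5}$$

This contains Theorem 1 of OAC, where the bound (5) and its step cap are both smaller by a factor of order $\sqrt d$. Because $\sigma_\star\ge\mu$, the bound is positive on every instance with $R>0$.

**The gain.** Dividing (5) by the bound on $\mathcal P_{\rm order}$ for the halving order gives

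$$\frac{\beta n\sigma_\star}{224\sqrt d\,\lceil\log_2n\rceil}\cdot\sqrt n\,\frac\mu L\,\frac R{\rho_\infty}.$$

Suppose $\sigma_\star=\Theta(L)$. The largest admissible step is $\Theta(1/(nL))$ once $n\gtrsim L/\mu$, a proviso that OAC also makes (its Appendix E). At that step $\beta n\sigma_\star=\Theta(1)$. The gain is then $\widetilde\Omega\big(\sqrt n\,(\mu/L)R/\rho_\infty\big)$, which is $\widetilde\Omega(\sqrt n\,\mu/L)$ when no component dominates.

### 4.1 Shift it: arbitrary orders

Within an epoch, the centered offsets $g_i-\bar g$ move the iterate by $-\beta$ times their prefix sum. Adding this displacement back changes nothing at the ends of the epoch. The shifted iterate contracts at each step up to an error $O(\beta^2)$, and a geometric series gives (4).

### 4.2 Halve it: herded orders

Any set of offsets splits into two halves whose sums differ by at most $2\sqrt d\rho_\infty$. Each half inherits only half of its parent's sum, so these errors do not accumulate under repeated splitting. A prefix is a union of logarithmically many of the resulting sets, which gives (ii).

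### 4.3 Rotate it: random orders

The point $x_t$ in (3) is the fixed point of the order rotated by $t$ places, and a rotation of a uniform order is uniform. Thus $x_0$ and $x_{\lfloor n/2\rfloor}$ have the same law. They differ by about $\beta P_{\lfloor n/2\rfloor}$, which has size $\beta\sqrt nR$.

**Lemma 2 (The fixed point is far away).** *For uniform $\pi$, $\|x_\pi\|_{L_2}\ge\beta\sqrt nR/7$.*

An epoch displaces $z$ by $(I-\Phi_\pi)(x_\pi-z)$, and $I-\Phi_\pi$ is close to $\beta n\bar M$.

**Lemma 3 (An epoch moves the iterate).** *If $\beta\le\sigma_\star/(2nL^2)$, then $\|(I-\Phi_\pi)v\|\ge\frac12\beta n\sigma_\star\|v\|$ for all $\pi$ and $v$.*

Two consecutive iterates therefore cannot both be near the solution in $L_2$. The right side of (5) is half the product of the constants in these two lemmas.

### 4.4 Two by-products

Neither statement below is needed for Theorem 1. The first places the floor in the *variance*, which is zero for a fixed order. It also improves the square of (5) by a factor of order $1/(\beta nL)$.

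**Proposition 1 (Variance floor).** *Under the hypotheses of Theorem 1(iii),*

$$\mathbb E\|z^\infty-\mathbb Ez^\infty\|^2\ge\frac{\beta^3n^2\sigma_\star^2R^2}{7200\,L}.$$

*This is tight up to an absolute constant when $M_i=LI$ for all $i$.*

The second removes the affine model, with $\mu$ in place of $\sigma_\star$. It needs no differentiability, whereas OAC's nonlinear results (Theorem 8 and Corollary 1 there) assume Lipschitz Jacobians.

**Proposition 2 (Nonlinear components).** *Let each $F_i$ be $L$-Lipschitz and $\mu$-strongly monotone, put $b_i=F_i(z^*)$, and assume (2). Orders with $D(\pi)\le D$ satisfy*

$$\|z^K-z^*\|\le(1-\beta\mu/4)^{nK}\|z^0-z^*\|+4\beta L(R+2D)/\mu,$$

*and SEG-RR satisfies $\|z^\infty-z^*\|_{L_2}\ge\beta^2n^{3/2}\mu R/112$.*

## 5 LIMITATIONS AND CONCLUSION

The separation rests on two facts about a uniform order: its law is invariant under rotation, and its middle prefix sum has size $\sqrt nR$. As in OAC's theorem, each component must be strongly monotone, and herding uses the offsets at the solution. The gain compares the reshuffling floor with $\mathcal P_{\rm order}$ alone; the herded bound also contains $\mathcal P_{\rm EG}$. We do not treat OAC's further results on generic instances, reversal and single-call methods.

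## A ONE-STEP CONTRACTION

**Proof roadmap.** Appendices A–C are the complete proof of Theorem 1 and rely on no cited result. Appendices B and C are independent of each other. Appendix D proves the by-products.

*Proof of Lemma 1.* Let $\|v\|=1$. By (2),

$$\|(I-\beta M_i)v\|^2\le1-2\beta\mu+\beta^2L^2\le1,$$

so $\|A_i\|\le L$. Since $\langle A_iv,v\rangle\ge\mu-\beta L^2$,

$$\|(I-\beta A_i)v\|^2\le1-2\beta\mu+3\beta^2L^2\le1-\beta\mu\le(1-\beta\mu/2)^2.$$

Finally, $q\le e^{-\beta n\mu/2}\le1-\beta n\mu/4$ because $\beta n\mu\le1/3$. □

## B THE HERDED UPPER BOUND

*Proof of Theorem 1(i).* The mean $\bar g=\frac1n\sum_ig_i$ has norm $\beta C_0/n$. Consider an epoch with order $\pi$ and inner iterates $z_0,\dots,z_n$. Put $Q_t=\sum_{s\le t}(g_{\pi_s}-\bar g)$, so that $Q_0=Q_n=0$.

The difference $Q_t-P_t$ is a combination of the $n$ vectors $g_i-b_i=-\beta M_ib_i$ with coefficients in $[-1,1]$. Its norm is therefore at most $\beta nL\rho_\infty\le\rho_\infty/3$. Each $b_i$ is a difference of two prefix sums, so $\rho_\infty\le2D$. Hence $\|Q_t\|\le2D$.

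The shifted iterate $y_t=z_t+\beta Q_t$ satisfies

$$y_t=(I-\beta A_{\pi_t})y_{t-1}+\beta^2A_{\pi_t}Q_{t-1}-\beta\bar g, \tag{6}$$

so Lemma 1 gives

$$\|y_t\|\le(1-\beta\mu/2)\|y_{t-1}\|+\beta^2(2LD+C_0/n).$$

Since $y$ and $z$ agree at both ends of each epoch, this inequality chains through all $nK$ steps. Summing the geometric series gives (4). □

*Proof of Theorem 1(ii).* Write $b(S)=\sum_{i\in S}b_i$ and $\delta=2\sqrt d\rho_\infty$. Given an index set $S$ with $|S|\ge2$, pair up its offsets. Let $v_1,\dots,v_m$ be the differences within pairs, together with the unpaired offset if there is one.

Take a vertex $\lambda$ of the nonempty polytope $\{\lambda\in[-1,1]^m:\sum_j\lambda_jv_j=0\}$. At most $d$ of its coordinates lie in $(-1,1)$, since otherwise a linear dependence among the corresponding $v_j$ would let $\lambda$ move in two opposite directions. Independent signs $\varepsilon_j$ with means $\lambda_j$ satisfy

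$$\mathbb E\Big\|\sum_j\varepsilon_jv_j\Big\|^2=\sum_j(1-\lambda_j^2)\|v_j\|^2\le\delta^2.$$

Some choice of signs thus splits $S$ into $S_+$ and $S_-$, with sizes differing by at most one and $\|b(S_+)-b(S_-)\|\le\delta$. If $\|b(S)\|\le\delta$, then also

$$\|b(S_\pm)\|=\tfrac12\big\|b(S)\pm\big(b(S_+)-b(S_-)\big)\big\|\le\delta.$$

Start from $\{1,\dots,n\}$, whose sum is zero, and split down to singletons. The resulting tree has depth $\lceil\log_2n\rceil$, and every node has sum of norm at most $\delta$. Order the leaves from left to right. Each proper prefix is a disjoint union of at most one node from each level below the root, so $D(\pi)\le\delta\lceil\log_2n\rceil$. The plateau bounds follow from (i). □

## C THE RESHUFFLING LOWER BOUND

*Proof of Lemma 2.* Going once around the cycle (3) from $x_t$ returns to $x_t$. So $x_t$ is the unique fixed point for the order $(\pi_{t+1},\dots,\pi_n,\pi_1,\dots,\pi_t)$. This order is uniform, and hence every $x_t$ has the law of $x_\pi$.

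Let $m=\lfloor n/2\rfloor$, so that $\beta mL\le1/6$. Summing the first $m$ steps of the cycle gives

$$\beta\sum_{t\le m}g_{\pi_t}=x_0-x_m-\beta\sum_{t\le m}A_{\pi_t}x_{t-1}. \tag{7}$$

The right side has $L_2$ norm at most $(2+\beta mL)\|x_\pi\|_{L_2}\le\frac{13}6\|x_\pi\|_{L_2}$.

For the left side, $\sum_ib_i=0$ gives $\mathbb E\langle b_{\pi_s},b_{\pi_t}\rangle=-R^2/(n-1)$ for $s\ne t$. Therefore $\mathbb E\|P_m\|^2=\frac{m(n-m)}{n-1}R^2\ge nR^2/4$. Since $\|g_i-b_i\|\le\beta L\|b_i\|$,

$$\Big\|\sum_{t\le m}g_{\pi_t}\Big\|_{L_2}\ge\frac{\sqrt nR}2-\beta mLR\ge\frac{\sqrt nR}3. \tag{8}$$

Thus $\|x_\pi\|_{L_2}\ge\frac2{13}\beta\sqrt nR\ge\beta\sqrt nR/7$. □

*Proof of Lemma 3.* Let $v_0=v$ be a unit vector and $v_t=(I-\beta A_{\pi_t})v_{t-1}$. Lemma 1 gives $\|v_t\|\le1$ and $\|v_t-v\|\le t\beta L$. As $\|A_i-M_i\|\le\beta L^2$,

$$\|A_{\pi_t}v_{t-1}-M_{\pi_t}v\|\le\beta L^2+(t-1)\beta L^2\le\sigma_\star/2.$$

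So $(I-\Phi_\pi)v=\beta\sum_tA_{\pi_t}v_{t-1}$ lies within $\beta n\sigma_\star/2$ of $\beta n\bar Mv$, whose norm is at least $\beta n\sigma_\star$. □

*Proof of Theorem 1(iii).* The orders $\pi^1,\pi^2,\dots$ are i.i.d., so $z^k$ has the law of the reversed composition $w^k=T_{\pi^1}\circ\dots\circ T_{\pi^k}(z^0)$. We have $\|w^{k+1}-w^k\|\le q^k\max_\pi\|T_\pi(z^0)-z^0\|$. Hence $w^k$ converges uniformly to a bounded $z^\infty$, and $\|z^k\|_{L_2}\to\|z^\infty\|_{L_2}$.

With $\pi=\pi^{k+1}$, we have $z^{k+1}-\Phi_\pi z^k=(I-\Phi_\pi)x_\pi$ and $\|\Phi_\pi\|\le1$. Lemmas 3 and 2 give

$$\|z^{k+1}\|_{L_2}+\|z^k\|_{L_2}\ge\|(I-\Phi_\pi)x_\pi\|_{L_2}\ge\frac{\beta n\sigma_\star}2\cdot\frac{\beta\sqrt nR}7.$$

Letting $k\to\infty$ proves (5), and completes the proof of Theorem 1. □

## D THE BY-PRODUCTS: PROOFS

*Proof of Proposition 1.* We first center Lemma 2. Put $\bar x=\mathbb Ex_\pi$ and $s=\|x_\pi-\bar x\|_{L_2}$. Summing all $n$ steps of the cycle gives

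$$\Big(\frac1n\sum_iA_i\Big)\bar x=-\bar g-\frac1n\sum_tA_{\pi_t}(x_{t-1}-\bar x).$$

The matrix on the left has least singular value at least $\sigma_\star-\beta L^2\ge\frac34\sigma_\star$. The right side has $L_2$ norm at most $L(\beta R+s)$. The step cap therefore gives $\beta mL\|\bar x\|\le(\beta R+s)/3$. Writing $x_t=\bar x+(x_t-\bar x)$ in (7) and using (8),

$$\tfrac13\beta\sqrt nR\le\tfrac{13}6s+\tfrac13(\beta R+s).$$

Hence $s\ge\frac2{15}(\sqrt n-1)\beta R\ge\beta\sqrt nR/30$.

Now let $z$ have the law of $z^\infty$ and be independent of $\pi$. By continuity, $z'=T_\pi(z)$ has the same law. Independence gives $\|x_\pi-z\|_{L_2}\ge s$. Since $z'-z=(I-\Phi_\pi)(x_\pi-z)$, Lemma 3 gives

$$\|z'-z\|_{L_2}\ge\beta^2n^{3/2}\sigma_\star R/60.$$

Put $h=\beta nL$; the proof of Lemma 3 shows that $\|I-\Phi_\pi\|\le h$. The vectors $u=z-\mathbb Ez$ and $u'=z'-\mathbb Ez$ have equal second moments, and $\mathbb E[u'\mid z]=(\mathbb E\Phi_\pi)u$. This yields the standard Dirichlet-form identity and bound

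$$\mathbb E\|z'-z\|^2=2\,\mathbb E\langle u,u-u'\rangle=2\,\mathbb E\langle u,(I-\mathbb E\Phi_\pi)u\rangle\le2h\,\mathbb E\|u\|^2.$$

The last two displays prove the lower bound.

For tightness, let $M_i=LI$, so that we may take $\mu=L$. With $\lambda=1-\beta L(1-\beta L)$,

$$T_\pi(z)=\lambda^nz+\beta(1-\beta L)\sum_t(1-\lambda^{n-t})b_{\pi_t}.$$

The weights $1-\lambda^{n-t}$ lie in $[0,h]$. The $b_{\pi_t}$ have mean zero and nonpositive expected pairwise inner products. Stationarity thus gives $(1-\lambda^{2n})\mathbb E\|z^\infty\|^2\le\beta^2nh^2R^2$. Since $1-\lambda^{2n}\ge1-q\ge h/4$, we get $\mathbb E\|z^\infty\|^2\le4\beta^3n^2LR^2$. □

*Proof of Proposition 2.* Translate so that $z^*=0$. Put $G_i(z)=F_i(z-\beta F_i(z))$ and $g_i=G_i(0)$. Then $\|g_i-b_i\|\le\beta L\|b_i\|$ and $\|\bar g\|\le\beta LR$.

For two points $z,z'$, write $v=z-z'$, $f=F_i(z)-F_i(z')$ and $\gamma=G_i(z)-G_i(z')$. The first computation in Appendix A and $\beta L\le2/9$ give $\frac79\|v\|\le\|v-\beta f\|\le\|v\|$. Hence $\|\gamma\|\le L\|v\|$ and

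$$\langle\gamma,v\rangle=\langle\gamma,v-\beta f\rangle+\beta\langle\gamma,f\rangle\ge\big(\tfrac{49}{81}\mu-\beta L^2\big)\|v\|^2.$$

It follows that

$$\|v-\beta\gamma\|^2\le\big(1-\tfrac{98}{81}\beta\mu+3\beta^2L^2\big)\|v\|^2\le(1-\beta\mu/2)\|v\|^2.$$

So $T_i$ contracts by $1-\beta\mu/4$, and $T_\pi$ contracts by $q'=(1-\beta\mu/4)^n\le1-\beta n\mu/8$.

For the upper bound, repeat the proof of Theorem 1(i) with (6) replaced by

$$y_t=\big[T_{\pi_t}(y_{t-1})-T_{\pi_t}(0)\big]+\beta\big[G_{\pi_t}(y_{t-1})-G_{\pi_t}(z_{t-1})\big]-\beta\bar g.$$

This gives $\|y_t\|\le(1-\beta\mu/4)\|y_{t-1}\|+\beta^2L(2D+R)$, and summation gives the claim.

For the lower bound, the construction of $z^\infty$ used only contraction. The proof of Lemma 2 holds with $G_i(x)-g_i$, of norm at most $L\|x\|$, in place of $A_ix$. With $\pi=\pi^{k+1}$, the inequality $\|x_\pi-z^{k+1}\|\le q'\|x_\pi-z^k\|$ implies

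$$\|z^{k+1}\|+\|z^k\|\ge(1-q')\|x_\pi\|.$$

Taking $L_2$ norms and letting $k\to\infty$ gives $2\|z^\infty\|_{L_2}\ge(\beta n\mu/8)(\beta\sqrt nR/7)$. □
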